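\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\alg[1]{\langle#1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\row}{\operatorname{row}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\textit{Proof}:}{\hfill$\square$}

\begin{document}
\title{Arithmetic Aspects of the Weak Null Space Property: Which Sensing Matrices Work for Every Regularizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
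Generalized-sparsity-based inference replaces the $\ell_1$ norm of compressive sensing by an even, subadditive regularizer, and its guarantees assume a weak null space property. We ask which sensing matrices have this property for every such regularizer. The answer is arithmetic. It is necessary and sufficient that any $K$ coordinates of a null vector can be computed from the others by additions and subtractions, with no coordinate used too often on average. Expander matrices qualify, while Gaussian matrices fail even for $K=1$ with $n-1$ measurements of $n$ unknowns. For regularizers that are monotone up to a factor $L$, we show that Gaussian matrices need exactly the order $KL\log(2n/K)/\log(2L)$ measurements. For subadditive regularizers induced by Compound Gaussian (CG) priors, the null space constant can exceed that of the $\ell_1$ norm, but only by the sharp factor $3/(2\sqrt2)$. Finally, we show that the objective underlying generalized iteratively reweighted least squares (G-IRLS) never has a worse null space constant than the $\ell_1$ norm.
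\end{abstract}

\section{Introduction}
Many reconstruction tasks in imaging and signal processing amount to solving
\begin{equation}\label{eq:problem}
\vec y=A\vec c,
\end{equation}
where the sensing matrix $A\in\RR^{m\times n}$ has fewer rows than columns. In compressive sensing (CS), $\vec c$ has at most $K$ nonzero entries and is recovered by basis pursuit, which selects the solution of least $\ell_1$ norm. Basis pursuit succeeds exactly when $A$ has the null space property, and Gaussian matrices with $O(K\log(en/K))$ rows have it with high probability \cite{FR}.

Motivated by methods built on Compound Gaussian (CG) priors \cite{Lyons}, Raj, O'Dowd, Huber, and Mhaskar \cite{Raj} developed a version of this theory for even, subadditive regularizers. They generalized basis pursuit and iteratively reweighted least squares (IRLS) \cite{IRLS}, and showed that Compound Laplacian (CL) priors induce admissible regularizers. Their theorems assume a weak null space property that involves both the matrix and the regularizer.

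However, a sensing matrix is often fixed before a prior is chosen. It is then natural to ask which matrices satisfy the assumption for \emph{every} admissible regularizer, and whether the standard matrices of CS are among them. The closest result we know is due to Gribonval and Nielsen \cite{GN}: the $\ell_1$ null space property suffices for every nondecreasing regularizer $\rho$ such that $\rho(t)/t$ is nonincreasing. Liu, Jin, and Gu \cite{LJG} studied robustness and comparison rules for subadditive regularizers, and Tran and Webster \cite{TW} treated concave regularizers that are not separable. We are not aware of a characterization for the full subadditive class.

This paper gives one. It depends only on the integer vectors in the row space of $A$, and a single regularizer is the worst case for all matrices. Inequalities coming from parity checks were already known to be sufficient for basis pursuit \cite{BGIKS,DSV}. Our theorem shows that a condition of this type becomes necessary once all regularizers are admitted. We then determine how much of the classical theory survives for CG regularizers and for regularizers of bounded oscillation.

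We write vectors in bold, $\vec e_i$ for the standard basis, and $\row(A)$ for the real row space of $A$. Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:integer} proves the characterization and applies it to standard matrices. Section~\ref{sec:cg} finds the sharp constant for CG priors, and Section~\ref{sec:meas} counts measurements. Section~\ref{sec:girls} treats the G-IRLS objective, and Section~\ref{sec:discussion} lists open questions. Two probabilistic lemmas are proved in the Appendix.

\section{Background}\label{sec:background}
We assume $m<n$ and $1\le K<n$. Let $[n]=\{1,\dots,n\}$ and $\bar S=[n]\setminus S$. The vector $\vec x_S$ agrees with $\vec x$ on $S$ and vanishes elsewhere. The solution set of \eqref{eq:problem} is $G_{\vec y}$, so $G_{\vec y}-G_{\vec y}=\ker A$.

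Let $\cR$ be the set of continuous, even, subadditive functions $\rho:\RR\to[0,\infty)$ that vanish exactly at $0$. To each we associate
\[
R(\vec x)=\sum_{j\in[n]}\rho(x_j).
\]
The same $\rho$ is used in all coordinates, since otherwise reweighting one coordinate defeats every matrix. For $L\ge1$, let $\cR_L$ consist of those $\rho\in\cR$ with
\[
\rho(s)\le L\rho(t)\quad\text{whenever } |s|\le|t|.
\]
Thus $\cR_1$ is the monotone class. An example is
\begin{equation}\label{eq:rhoL}
\rho_L(t)=\min_{k\in\ZZ}\big(|k|+L|t-k|\big),
\end{equation}
which favors coefficients near a quantization grid. It is $L$-Lipschitz, and it lies in $\cR_L$ because $|t|\le\rho_L(t)\le L|t|$.

Following \cite{Raj}, $(G_{\vec y},R)$ has the $(K,\gamma,\delta)$-\textit{weak null space property} if
\begin{equation}\label{eq:wnsp}
R(\vec v_S)\le\gamma R(\vec v_{\bar S})+\delta
\end{equation}
for all $\vec v\in\ker A$ and $|S|\le K$. We write $\gamma_K(A,\rho)$ for the least $\gamma$ that works with $\delta=0$, or $\infty$ if none does. For $\rho(t)=|t|$ we write $\gamma_K(A,\ell_1)$.

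We say that $\rho$ \textit{recovers} $\vec c$ if $\vec c$ is the unique minimizer of $R$ on $G_{A\vec c}$. It recovers all $K$-sparse vectors if and only if $R(\vec v_S)<R(\vec v_{\bar S})$ for all nonzero $\vec v\in\ker A$ and $|S|\le K$ \cite{GN,LJG}. In particular, recovery holds if $\gamma_K(A,\rho)<1$ and fails if $\gamma_K(A,\rho)>1$. We also recall that $\gamma_K(A,\ell_1)\le1/2$ forces
\begin{equation}\label{eq:classical}
m\ge cK\log(en/K)
\end{equation}
for any matrix \cite[Chs.~4 and 11]{FR}.

\subsection{CG regularizers}
A CG density $p$ is a mixture of centered Gaussian densities. If $p(0)<\infty$, its \textit{CG regularizer} is $\rho=\log(p(0)/p)$. This function is even and increases on $[0,\infty)$. Moreover, $u\mapsto\rho(\sqrt u)$ is concave, since a mixture of exponentials is log-convex; see \cite{Palmer}. A CL density is a mixture of Laplace densities. It is CG, and its regularizer is concave on $[0,\infty)$ \cite{Raj}. Table~\ref{tab:classes} summarizes how these classes compare with the $\ell_1$ norm.

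\begin{table}[!ht]
\centering
\caption{Supremum of $\gamma_K(A,\rho)/\gamma_K(A,\ell_1)$ over matrices and over regularizers in each class.}
\label{tab:classes}
\begin{tabular}{|l|c|l|}
\hline
Class & Supremum & Source\\ \hline
CL & $1$ & \cite{GN,Raj}\\ \hline
Subadditive CG & $3/(2\sqrt2)$ & Theorem~\ref{thm:cg}\\ \hline
Monotone, $\cR_1$ & $2$ & Remark~\ref{rem:two}\\ \hline
All, $\cR$ & $\infty$ & Corollary~\ref{cor:dense}\\ \hline
\end{tabular}
\end{table}

\section{Weak null space property and integer relations}\label{sec:integer}
We begin by showing that integer relations are the only way in which the values of a regularizer at some points can bound its value at another. The function we construct is the value function of a mixed-integer program, a device familiar from subadditive duality in integer programming \cite{GJ}.

\begin{lemma}\label{lem:interp}
Let $\vec v\in\RR^n$, $S\subsetneq[n]$, $H>0$, and $w_j>0$ for $j\in\bar S$. For $i\in S$, put
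\[
d_i=\inf\Big\{\sum_{j\in\bar S}w_j|z_j| : v_i=\sum_{j\in\bar S}z_jv_j,\ z_j\in\ZZ\Big\},
\]
where $\inf\emptyset=\infty$. There is a bounded Lipschitz $\rho\in\cR$ with $\rho(v_j)\le w_j$ for $j\in\bar S$ and $\rho(v_i)\ge\min(H,d_i)$ for $i\in S$. If all $w_j=1$ and $H=L\ge1$, then $\rho\in\cR_L$.
\end{lemma}

\begin{proof}
Let $\vec z$ range over integer vectors supported in $\bar S$, and for $M>0$ define
\[
\rho(t)=\min\Big\{H,\ \inf_{\vec z}\Big(\sum_{j\in\bar S}w_j|z_j|+M|t-\alg{\vec z,\vec v}|\Big)\Big\}.
\]
Negating and adding the vectors $\vec z$ shows that the infimum is even and subadditive. It is also $M$-Lipschitz. Truncation at $H$ preserves these properties. Separating $\vec z=\vec 0$ from $\vec z\ne\vec 0$ gives
\[
\min\big(H,\min_jw_j,M|t|\big)\le\rho(t)\le\min(H,M|t|).
\]
This proves $\rho\in\cR$, and also the last assertion. Taking $\vec z=\vec e_j$ gives $\rho(v_j)\le w_j$.

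Only finitely many $\vec z$ have $\sum_jw_j|z_j|<H$. Choose $M$ so that, for each of them and each $i\in S$, the number $M|v_i-\alg{\vec z,\vec v}|$ is either zero or at least $H$. Then $\rho(v_i)\ge\min(H,d_i)$.
\end{proof}

\begin{definition}
For $i\in S\subsetneq[n]$, let
\[
Z_i(S)=\{\vec z\in\ZZ^n:\vec z_S=\vec 0,\ \vec e_i-\vec z\in\row(A)\}.
\]
The \textit{congestion} of $S$ is
\[
\Gamma(A,S)=\inf\ \max_{j\in\bar S}\ \sum_{i\in S}\mathbb E|z^i_j|,
\]
where the infimum is over finitely supported random vectors $\vec z^i\in Z_i(S)$. It is infinite if some $Z_i(S)$ is empty. We set $\Gamma_K(A)=\max_{|S|\le K}\Gamma(A,S)$.
\end{definition}

An element of $Z_i(S)$ is a formula $v_i=\sum_{j\in\bar S}z_jv_j$, valid on all of $\ker A$, that uses only additions and subtractions. The congestion is the expected number of times the busiest coordinate is used when all of $\vec v_S$ is computed. We can now state the characterization.

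\begin{theorem}\label{thm:main}
There is $\rho^*\in\cR$, with $e^{-\rho^*}$ integrable, such that the following are equivalent for every matrix $A$ of any size, every $K$, and every $\gamma\in[0,\infty)$.
\begin{enumerate}
\item $\Gamma_K(A)\le\gamma$.
\item The $(K,\gamma,0)$-weak null space property holds for every $\rho\in\cR$.
\item The $(K,\gamma,\delta)$-weak null space property holds for $\rho^*$ with some finite $\delta$.
\end{enumerate}
In particular, $\sup_{\rho\in\cR}\gamma_K(A,\rho)=\gamma_K(A,\rho^*)=\Gamma_K(A)$.
\end{theorem}

\begin{proof}
If $\vec v\in\ker A$ and $\vec z^i\in Z_i(S)$, then evenness and subadditivity give $\rho(v_i)\le\sum_{j\in\bar S}|z^i_j|\rho(v_j)$. Taking expectations and summing over $i\in S$ shows that 1) implies 2). Clearly 2) implies 3).

To construct $\rho^*$, choose a countable family that is dense, under locally uniform convergence, among the bounded Lipschitz members of $\cR$. Multiply each member by a positive constant so that it is at most $\min(1,|t|)$. List the results as $\varphi_1,\varphi_2,\dots$, repeating each infinitely often, and set
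\[
\rho^*(t)=\sqrt{|t|}+\sum_{k\ge1}8^{k^2}\varphi_k\big(16^{-k^2}t\big).
\]
The $k$th term is at most $2^{-k^2}|t|$, so $\rho^*\in\cR$. The square root makes $e^{-\rho^*}$ integrable. For fixed $t$,
\begin{multline}\label{eq:zoom}
0\le8^{-k^2}\rho^*(16^{k^2}t)-\varphi_k(t)\\
\le2^{-k^2}\sqrt{|t|}+\sum_{l<k}8^{l^2-k^2}+|t|\sum_{l>k}2^{k^2-l^2},
\end{multline}
and the right side tends to $0$ as $k\to\infty$.

Now suppose that 1) fails, so $\Gamma(A,S)>\gamma$ for some $|S|\le K$. For $\vec w\in[0,\infty)^{\bar S}$, let
\[
d_i(\vec w)=\inf_{\vec z\in Z_i(S)}\sum_{j\in\bar S}w_j|z_j|.
\]
We claim that some strictly positive $\vec w$ satisfies
\begin{equation}\label{eq:dual}
\sum_{i\in S}d_i(\vec w)>\gamma\norm{\vec w}_1.
\end{equation}
This is immediate if some $Z_i(S)$ is empty. Otherwise, take $\gamma<\gamma'<\Gamma(A,S)$. The vectors $(\sum_i\mathbb E|z^i_j|)_{j\in\bar S}$ form a nonempty convex set disjoint from $\{\vec u:u_j\le\gamma'\text{ for all }j\}$. Separating the two sets gives a nonzero $\vec w\ge\vec 0$ with $\sum_id_i(\vec w)\ge\gamma'\norm{\vec w}_1$. Since $d_i$ is nondecreasing in $\vec w$, a small increase of every $w_j$ proves the claim.

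For each $\vec z\in\ZZ^n\setminus\row(A)$, the null vectors orthogonal to $\vec z$ form a proper subspace of $\ker A$. Countably many proper subspaces cannot cover $\ker A$. Hence there is $\vec v\in\ker A$ with
\begin{equation}\label{eq:generic}
\{\vec z\in\ZZ^n:\alg{\vec z,\vec v}=0\}=\ZZ^n\cap\row(A).
\end{equation}
For this $\vec v$, the numbers $d_i$ in Lemma~\ref{lem:interp} equal $d_i(\vec w)$. Apply the lemma with $H>\gamma\norm{\vec w}_1$. By \eqref{eq:dual}, the resulting regularizer satisfies
\[
R(\vec v_S)\ge\min\Big(H,\sum_{i\in S}d_i\Big)>\gamma\norm{\vec w}_1\ge\gamma R(\vec v_{\bar S}).
\]
By density, some $\varphi$ in our list has
\[
\Delta:=\sum_{i\in S}\varphi(v_i)-\gamma\sum_{j\in\bar S}\varphi(v_j)>0.
\]
Let $k\to\infty$ along the indices with $\varphi_k=\varphi$. By \eqref{eq:zoom}, inequality \eqref{eq:wnsp} for $\rho^*$ at the null vector $16^{k^2}\vec v$ requires $\delta\ge8^{k^2}(\Delta+o(1))$. So 3) fails.
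\end{proof}

\begin{remark}
For the class studied in \cite{GN}, the worst regularizer is the $\ell_1$ norm. In $\cR$ this role passes to $\rho^*$. Statement 3) shows that the additive term $\delta$ admits no further matrices, even if it may depend on the regularizer.
\end{remark}

The theorem rules out the usual dense matrices of CS.

\begin{corollary}\label{cor:dense}
If $\Gamma_K(A)\le1$, then for all but at most $K-1$ indices $i$, $\row(A)$ contains an integer vector with $i$th entry $1$ and $\ell_1$ norm at most $n/K$. Furthermore:
\begin{enumerate}
\item For Lebesgue-almost every $A$, $\Gamma_1(A)=\infty$.
\item Let $n$ be an odd prime, and let the rows of $A$ be the sines and cosines at a subset of the frequencies $0,\dots,(n-1)/2$. If a nonzero frequency is omitted, then $\Gamma_2(A)=\infty$.
\item If $A$ has independent uniform $\pm1$ entries, $n>20$, and $m\le n/10$, then $\Gamma_{20}(A)>1$ with probability at least $1-e^{-0.08n}$.
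\end{enumerate}
\end{corollary}

\begin{proof}
Let $|S|=K$. Summing over $j\in\bar S$ in the definition of congestion gives $\sum_{i\in S}\min_{\vec z\in Z_i(S)}\norm{\vec z}_1\le n-K$. So every such $S$ contains an $i$ for which some $\vec z\in Z_i(S)$ has $\norm{\vec e_i-\vec z}_1\le n/K$. This proves the first assertion.

1) Since $m<n$, a fixed nonzero vector lies in $\row(A)$ only for a null set of matrices. Hence $\row(A)\cap\ZZ^n=\{\vec 0\}$ almost everywhere.

2) An integer vector in $\row(A)$ is the coefficient vector of a polynomial of degree less than $n$ that vanishes at a primitive $n$th root of unity. Since $1+X+\dots+X^{n-1}$ is irreducible, the vector is constant. Thus $Z_i(S)=\emptyset$ when $|S|=2$.

3) A random column avoids a given proper subspace of $\RR^m$ with probability at least $1/2$. By Hoeffding's inequality, a fixed set of $n-\lfloor n/20\rfloor$ columns fails to span $\RR^m$ with probability at most $e^{-2(0.375)^2n}\le e^{-0.28n}$. There are at most $(20e)^{n/20}\le e^{0.2n}$ such sets. If all of them span, every nonzero vector in $\row(A)$ has more than $n/20$ nonzero entries. The first assertion then excludes $\Gamma_{20}(A)\le1$.
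\end{proof}

Sparse binary matrices behave differently. The next proof is the argument of Berinde et al.\ \cite{BGIKS} for the $\ell_1$ norm, which we repeat to check that it uses only subadditivity.

\begin{proposition}\label{prop:expander}
Let $A$ be a $0/1$ matrix with $d\ge1$ ones per column, and let $\theta<1/4$. Suppose that any $k\le2K$ columns meet at least $(1-\theta)dk$ rows. Then $\Gamma_K(A)\le2\theta/(1-4\theta)$.
\end{proposition}

\begin{proof}
Let $\rho\in\cR$ and $\vec v\in\ker A$. Order the indices so that $w_j=\rho(v_j)$ is nonincreasing. It suffices to treat $S=[K]$. In every row, the weight of the first index is at most the sum of the other weights. Summing over the rows that meet $S$ gives
\[
\sum_{i\in S}(d-a_i)w_i\le\sum_{i\in S}a_iw_i+\sum_{j\in\bar S}b_jw_j,
\]
where $a_i$ counts the rows that $i$ shares with earlier indices, and $b_j$ counts the rows that $j$ shares with $S$.

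Expansion gives $\sum_{i\le k}a_i\le\theta dk$ for $k\le K$, so $\sum_{i\in S}a_iw_i\le\theta dR(\vec v_S)$ by summation by parts. It also shows that any $K$ of the $b_j$ sum to at most $2\theta dK$. Split $[n]$ into consecutive blocks of size $K$, and bound each $w_j$, $j\in\bar S$, by the mean of the preceding block. This gives $\sum_jb_jw_j\le2\theta dR(\vec v)$. Hence $(1-2\theta)R(\vec v_S)\le2\theta R(\vec v)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Such expander matrices exist with $\theta=1/16$, and thus $\Gamma_K(A)\le1/6$, for $m=O(K\log(en/K))$ \cite[Ch.~13]{FR}.

\begin{remark}
If $\ker A$ is the space of discrete gradients on a graph, then $Z_i(S)$ consists of the integer unit flows that join the ends of edge $i$ and avoid $S$. In that case $\Gamma(A,S)$ is the usual congestion of a multicommodity flow, while the $\ell_1$ inequality is the cut condition. The two constants therefore differ by the flow--cut gap, which is $O(\log 2K)$ \cite{LLR,AR}.
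\end{remark}

\section{Connection to the CG prior}\label{sec:cg}
CG regularizers are monotone, so they cannot oscillate as the functions in Lemma~\ref{lem:interp} do. One might expect the subadditive ones to be at least as good as the $\ell_1$ norm, as CL regularizers are. We show that this is false and find the exact loss. For $\rho\in\cR_1$, define
\[
\kappa(\rho)=\sup_{0<s\le t}\frac{\rho(t)/t}{\rho(s)/s}.
\]
The case $\kappa(\rho)=1$ of the following lemma is the comparison in \cite{GN}.

\begin{lemma}\label{lem:kappa}
For $\rho\in\cR_1$, $\kappa(\rho)$ is the least constant such that $\gamma_K(A,\rho)\le\kappa(\rho)\gamma_K(A,\ell_1)$ for all $A$ and $K$. If $\kappa(\rho)>1$, then $\gamma_K(A,\ell_1)<1<\gamma_K(A,\rho)$ for some $A$ and $K$.
\end{lemma}

\begin{proof}
By monotonicity, the worst set $S$ indexes the $K$ largest entries of $\vec v$ in modulus. For $i\in S$ and $j\in\bar S$ we then have $\rho(v_i)|v_j|\le\kappa(\rho)\rho(v_j)|v_i|$. Summing over $i$ and $j$ gives the inequality.

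Conversely, let $\ker A$ be spanned by a vector with $K$ entries $t$ and $q$ entries $s$, where $0<s\le t$. Then $\gamma_K(A,\ell_1)=Kt/(qs)$ and $\gamma_K(A,\rho)\ge K\rho(t)/(q\rho(s))$. Choosing $s,t$, and then $K/q$, proves the remaining claims.
\end{proof}

\begin{remark}\label{rem:two}
The classical bound $\rho(t)\le\lceil t/s\rceil\rho(s)$ for moduli of continuity gives $\kappa(\rho)\le2$ on $\cR_1$. This is approached by the continuous ceiling functions
\begin{equation}\label{eq:ceil}
\rho(t)=\min_{k=0,1,\dots}\big(k+M\max(|t|-k,0)\big),\quad M\ge1,
\end{equation}
which satisfy $\rho(1)=1$ and $\rho(1+1/M)=2$.
\end{remark}

\begin{theorem}\label{thm:cg}
Every subadditive CG regularizer $\rho$ satisfies
\[
\gamma_K(A,\rho)\le\frac{3}{2\sqrt2}\,\gamma_K(A,\ell_1)
\]
for all $A$ and $K$, and the constant $3/(2\sqrt2)=1.0606\ldots$ is optimal. In particular, there are a subadditive CG regularizer and a matrix for which basis pursuit recovers all $K$-sparse vectors and the regularizer does not.
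\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kappa}, it suffices to show that the supremum of $\kappa(\rho)$ over this class is $3/(2\sqrt2)$.

Fix $0<s\le t$. The tangent to the concave function $\rho(\sqrt u)$ at $u=s^2$ gives $a\ge0$ and $b>0$ such that $\rho(x)\le a+bx^2$ for all $x$, with equality at $s$. By subadditivity,
\[
\rho(t)\le k\rho(t/k)\le ka+bt^2/k,\qquad k=1,2,\dots
\]
Since $\rho(t)>0$, this forces $a>0$. Rescaling the argument and the values of $\rho$, we may assume $a=b=1$. With $J(x)=x+1/x$, we have
\[
\rho(s)/s=J(s)\ge2,\qquad\rho(t)/t\le\min_kJ(t/k).
\]
If $t\le1$, then $J(t)\le J(s)$. If $t>1$, some power of two $k$ has $t/k\in[1/\sqrt2,\sqrt2]$, where $J\le3/\sqrt2$. Thus $\kappa(\rho)\le3/(2\sqrt2)$.

For optimality, we approximate $1+\min(t^2,2)$ away from the origin. Fix $\epsilon>0$, and take $\beta$ so large that
\[
g(t)=-\frac1\beta\log\frac{e^{-\beta t^2}+e^{-2\beta}}{1+e^{-2\beta}}
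\]
is uniformly within $\epsilon/6$ of $\min(t^2,2)$. Put $E(t)=1-e^{-M|t|}$ and
\[
\rho(t)=g(t)+(1+\epsilon)E(t)+\epsilon|t|.
\]
Since the Laplace density is CG, each $e^{-\lambda|t|}$ with $\lambda\ge0$ is a positive mixture of the functions $e^{-ut^2}$, $u\ge0$. Such mixtures are closed under sums and products. Expanding $\exp(\beta(1+\epsilon)e^{-M|t|})$ in its power series shows that $e^{-\beta\rho}$ is one of them. It is also bounded and integrable, so $\beta\rho$ is a CG regularizer.

We check that $\rho$ is subadditive for large $M$. As $\rho$ is even and monotone, it is enough to consider $0\le x\le y$. Since $E(x)+E(y)-E(x+y)=E(x)E(y)$, we need
\begin{equation}\label{eq:slack}
D:=g(x+y)-g(x)-g(y)\le(1+\epsilon)E(x)E(y).
\end{equation}
For $\min(t^2,2)$ in place of $g$, the left side is at most $0$ if $y\ge\sqrt2$. Otherwise it is at most $\min((x+y)^2,2)-(x+y)^2/2\le1$. Hence $D\le1+\epsilon/2$. Since $g'$ and $g''$ are bounded and $g(0)=0$, we also have $D\le B\min(x,xy)$ for some $B$ depending only on $\beta$.

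Choose $r>0$ with $(1+\epsilon)(1-e^{-r})^2\ge1+\epsilon/2$. Then \eqref{eq:slack} holds for $x\ge r/M$. For $x<r/M$, concavity of $E$ gives
\[
E(x)E(y)\ge(1-e^{-r})^2\,\frac{Mx}{r}\,\min\Big(1,\frac{My}{r}\Big),
\]
which is at least $B\min(x,xy)$ once $M$ is large. This proves \eqref{eq:slack}. As $\epsilon\to0$ and $M\to\infty$, we have $\rho(1)\to2$ and $\rho(\sqrt2)\to3$, so $\kappa(\beta\rho)\to3/(2\sqrt2)$.
\end{proof}

\section{Measurement bounds}\label{sec:meas}
Gaussian matrices work for all monotone regularizers at the usual number of rows, but they fail for $\cR$ at every $m<n$. The classes $\cR_L$ describe the transition. Our upper bound rests on division with remainder.

\begin{lemma}\label{lem:divide}
Let $\rho\in\cR_L$, $\vec v\in\RR^n$, and $|S|\le K$. Let $J\subseteq\bar S$ index the $q\ge1$ largest entries of $\vec v_{\bar S}$ in modulus, and let $W=\bar S\setminus J$. If $\vec v_W\ne\vec 0$, then
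\[
R(\vec v_S)\le\frac{LK}{q}R(\vec v_J)+\frac{\norm{\vec v_S}_1}{\norm{\vec v_W}_1}R(\vec v_W).
\]
\end{lemma}

\begin{proof}
Choose $j\in W$ with $v_j\ne0$ and $\rho(v_j)/|v_j|\le R(\vec v_W)/\norm{\vec v_W}_1$. For $i\in S$, write $|v_i|=k|v_j|+r$ with an integer $k\ge0$ and $0\le r<|v_j|$. Then $\rho(v_i)\le k\rho(v_j)+\rho(r)$. The first term is at most $|v_i|R(\vec v_W)/\norm{\vec v_W}_1$. Since $r\le|v_l|$ for every $l\in J$, the second is at most $LR(\vec v_J)/q$. Now sum over $i$.
\end{proof}

For monotone regularizers, the lemma gives the exact loss in sparsity.

\begin{corollary}
If basis pursuit recovers all $\lceil3K/2\rceil$-sparse vectors, then every $\rho\in\cR_1$ recovers all $K$-sparse vectors. For no $K$ can $\lceil3K/2\rceil$ be lowered.
\end{corollary}

\begin{proof}
Let $k=\lceil3K/2\rceil$, and let $a_1\ge a_2\ge\cdots$ be the moduli of the entries of a nonzero null vector. We have $\sum_{j\le k}a_j<\sum_{j>k}a_j$ and $\sum_{K<j\le k}a_j\ge\sum_{k<j\le2K}a_j$. Hence $\sum_{j\le K}a_j<\sum_{j>2K}a_j$, and Lemma~\ref{lem:divide} with $q=K$ gives $R(\vec v_S)<R(\vec v_{\bar S})$.

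For sharpness, let $\ker A$ be spanned by a vector with $K$ entries $1+1/M$ and $2K$ entries $1$. The regularizer \eqref{eq:ceil} has $R(\vec v_S)=R(\vec v_{\bar S})$, so it fails. For large $M$, basis pursuit recovers all $(k-1)$-sparse vectors, because $k-1<3K/2$.
\end{proof}

Expanders work for every $L$, but they rely on exact integer relations. We next find the cost of tolerating small errors in the matrix.

\begin{proposition}\label{prop:open}
Let $L\ge1$.
\begin{enumerate}
\item If $m<LK$, then for almost every $A$ there is $\rho\in\cR_L$ with $\gamma_K(A,\rho)>1$.
\item If $m\ge CK(L+\log(en/K))$, then on a nonempty open set of matrices, $\gamma_K(A,\rho)\le1/2$ for all $\rho\in\cR_L$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) If $K>m$, then $\ker A$ contains a nonzero $K$-sparse vector and every $\rho$ fails. Let $K\le m$. For almost every $A$, the row space of the first $m+1$ columns contains no nonzero integer vector. By \eqref{eq:generic}, this submatrix has a null vector $\vec v$ with rationally independent entries. Apply Lemma~\ref{lem:interp} in $\RR^{m+1}$ with $S=[K]$, $w_j=1$, and $H=L$. It gives $\rho\in\cR_L$ with $R(\vec v_S)\ge LK>m\ge R(\vec v_{\bar S})$.

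2) Let $q=\lceil4LK\rceil$. Form $A_0$ by stacking an expander with $\Gamma_K\le1/6$, a Vandermonde matrix with $q+K$ rows and distinct nodes, and zero rows as needed. For each $|S|\le K$, fix finitely supported $\vec z^i\in Z_i(S)$ for $A_0$ with congestion at most $1/4$.

Every nonzero null vector of $A_0$ has more than $q+K$ nonzero entries. By compactness, there is $\tau>0$ such that each unit null vector has $q+K$ entries of modulus at least $2\tau$. As $A\to A_0$, the unit null vectors of $A$ approach $\ker A_0$ uniformly. So for $A$ near $A_0$, every $\vec v\in\ker A$ has $q+K$ entries of modulus at least $\tau\norm{\vec v}_2$. It also satisfies $|v_i-\alg{\vec z^i,\vec v}|\le\tau\norm{\vec v}_2$ for all the finitely many relations we fixed. At least $q$ of the large entries lie in $\bar S$, so for $\rho\in\cR_L$,
\[
\rho(v_i)\le\sum_{j\in\bar S}|z^i_j|\rho(v_j)+\frac LqR(\vec v_{\bar S}).
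\]
Taking expectations and summing over $i\in S$ gives $R(\vec v_S)\le R(\vec v_{\bar S})/2$.
\end{proof}

For Gaussian matrices, the costs of oscillation and of sparsity nearly multiply.

\begin{theorem}\label{thm:gauss}
Let $A$ have independent $\mathcal N(0,1/m)$ entries. Put $N=n/K$, let $1\le L\le N$, and define
\[
\mu=KL\,\frac{\log(2N)}{\log(2L)}.
\]
\begin{enumerate}
\item If $m\ge C\mu$, then with probability at least $1-2e^{-m}$, $\gamma_K(A,\rho)\le1/2$ for all $\rho\in\cR_L$ simultaneously.
\item If $m\le c\mu$, then with probability at least $1-e^{-m/100}-e^{-cN^{1/4}}$, some $\rho\in\cR_L$ has $\gamma_K(A,\rho)>1$. If also $m\ge LK$, this holds for the fixed regularizer $\rho_L$ in \eqref{eq:rhoL}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) Let $q=\lceil C_0LK\rceil$, where $C_0\ge3$ is chosen below. Since $\mu\ge LK$, taking $C\ge24C_0$ ensures $m\ge4q$ and
\[
u:=\frac{2q}{m}\log\frac{en}{2q}\le\frac16\log(2L).
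\]
By Lemma~\ref{lem:singular}, with probability at least $1-2e^{-m}$, all $2q$-sparse $\vec x$ satisfy $\lambda\norm{\vec x}_2\le\norm{A\vec x}_2\le\Lambda\norm{\vec x}_2$, where $\Lambda/\lambda\le C_1\sqrt{2L}$.

Let $\vec v\in\ker A$ be nonzero, and let $\sigma$ be its $\ell_1$ norm after its $q$ largest entries are removed. Let $T_0$ index its $2q$ largest entries, and let $T_1,T_2,\dots$ index the following blocks of size $q$. Bounding the entries of each block by the mean modulus of the preceding $q$ entries gives
\[
\lambda\norm{\vec v_{T_0}}_2\le\norm{A\vec v_{T_0}}_2\le\Lambda\sum_{l\ge1}\norm{\vec v_{T_l}}_2\le\frac{\Lambda\sigma}{\sqrt q}.
\]
In particular $\sigma>0$. For $|S|\le K$ and $C_0\ge8C_1^2$, it follows that
\[
\norm{\vec v_S}_1\le\sqrt K\norm{\vec v_{T_0}}_2\le C_1\sqrt{2/C_0}\,\sigma\le\sigma/2.
\]
Apply Lemma~\ref{lem:divide} with $|J|=q-K\ge2LK$. Then $\norm{\vec v_W}_1\ge\sigma$, so both coefficients in that lemma are at most $1/2$.

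Part 2) The case $m<LK$ is Proposition~\ref{prop:open}, so assume $LK\le m\le c\mu$. Then $2\le2L\le(2N)^c$. By taking $c$ small, we ensure that $N$ exceeds any given constant and that
\begin{equation}\label{eq:range}
L\le N^{1/8},\qquad m\le KN^{1/4}.
\end{equation}
By Lemma~\ref{lem:short}, with probability at least $1-e^{-cN^{1/4}}$, there is a vector $\vec x$ with $\norm{A\vec x}_2\le30\sqrt{K/L}$ of the following form. Its entries equal $\pm\sqrt2$ on a set $S$ with $K/4\le|S|\le K$, equal $\pm1$ in at most $LK/25$ other places, and vanish elsewhere.

We correct $\vec x$ to a null vector using the quotient property \cite{Woj}, \cite[Theorem~11.19]{FR}. It states that if $n\ge2m$, then with probability at least $1-e^{-m/100}$, every $\vec b\in\RR^m$ equals $A\vec u$ for some $\vec u$ with
\[
\norm{\vec u}_1\le34\sqrt{m/\log(en/m)}\,\norm{\vec b}_2.
\]
By \eqref{eq:range}, $\log(en/m)\ge\frac12\log(2N)$, so $m/\log(en/m)\le3cLK$. For $\vec b=A\vec x$ and small $c$, we obtain $\norm{\vec u}_1\le1020\sqrt{3c}\,K\le K/20$.

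Put $\vec v=\vec x-\vec u\in\ker A$. The function $\rho_L$ is $L$-Lipschitz, with $\rho_L(1)=1$ and $\rho_L(\sqrt2)\ge0.4L$. Therefore
\[
R(\vec v_S)-R(\vec v_{\bar S})\ge\frac{LK}{10}-\frac{LK}{25}-\frac{LK}{20}>0.
\]
\end{proof}

\begin{remark}
Together with \eqref{eq:classical}, these results give three sharp orders for the number of rows needed to have $\gamma_K(A,\rho)\le1/2$ on all of $\cR_L$, where $L\le N$:
\begin{itemize}
\item $K\log(2N)$ for the best matrix;
\item $K(L+\log(2N))$ for an open set of matrices;
\item $KL\log(2N)/\log(2L)$ for a Gaussian matrix.
\end{itemize}
For $L=1$, all three reduce to the classical order.
\end{remark}

\section{Generalized iteratively reweighted least squares (G-IRLS)}\label{sec:girls}
The G-IRLS algorithm of \cite{Raj} gives a coefficient $x$ the weight $\rho(t)/t^2$, where $t=\sqrt{x^2+\epsilon^2}$. At these weights, its loss per coordinate is $\frac12[\rho(t)+f(\rho(t)/t^2)]$, where $f'(\rho(t)/t^2)=-t^2$. For differentiable $\rho$, the derivative of this loss in $t$ is $\rho(t)/t$. Up to a constant, the loss is therefore
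\begin{equation}\label{eq:Phi}
\Phi(t)=\int_0^{|t|}\frac{\rho(s)}{s}\,ds=\int_0^1\rho(st)\,\frac{ds}{s},
\end{equation}
and the objective at $\epsilon=0$ is $\sum_j\Phi(c_j)$ rather than $R(\vec c)$.

This averaging removes all of the losses found above. The key step is a continuous form of the folklore inequality $a_k\le\sum_{j\le k}a_j/j$ for subadditive sequences.

\begin{theorem}\label{thm:girls}
Let $\rho\in\cR$, and suppose that the integral in \eqref{eq:Phi} converges. Then $\Phi\in\cR_1$, and for all $A$ and $K$,
\[
\gamma_K(A,\Phi)\le\min\{\gamma_K(A,\rho),\ \gamma_K(A,\ell_1)\}.
\]
\end{theorem}

\begin{proof}
Let $t>0$. Since $(t\Phi)'=\Phi+\rho$, we have $t\Phi(t)=\int_0^t(\Phi+\rho)$. Integrating $\rho(t)\le\rho(s)+\rho(t-s)$ over $s\in[0,t]$ gives $t\rho(t)\le2\int_0^t\rho$. Subtracting,
\[
\Phi(t)-\rho(t)\ge F(t):=\frac1t\int_0^t(\Phi-\rho).
\]
Thus $tF'=\Phi-\rho-F\ge0$. As $F(0^+)=0$, we get $F\ge0$, and so $\Phi\ge\rho=t\Phi'$. Hence $\Phi(t)/t$ is nonincreasing. Since $\Phi$ is also increasing, it lies in $\cR_1$ and has $\kappa(\Phi)=1$. Lemma~\ref{lem:kappa} gives the bound by $\gamma_K(A,\ell_1)$.

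For the other bound, apply \eqref{eq:wnsp} for $\rho$, with $\delta=0$, to the null vectors $s\vec v$. Then integrate over $(0,1)$ against $ds/s$.
\end{proof}

\begin{remark}
Take $\rho=\rho^*$ and a Gaussian matrix with $CK\log(en/K)$ rows. With high probability, minimizing $R$ fails for some $1$-sparse vector, while minimizing $\sum_j\Phi(c_j)$ recovers all $K$-sparse vectors. Theorem~\ref{thm:girls} concerns the global minimizer only. It does not assert that the G-IRLS iterates reach it.
\end{remark}

\section{Discussion}\label{sec:discussion}
A matrix has the weak null space property for every even, subadditive regularizer exactly when its row space contains integer relations of low congestion. Dense random matrices lack such relations, and for Gaussian matrices we found the resulting cost in measurements up to absolute constants. These failures require regularizers that oscillate. Subadditive CG regularizers can still be worse than the $\ell_1$ norm, but by at most about six percent in the null space constant.

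We leave the following questions open:
\begin{enumerate}
\item When $m/n$ and $K/n$ are fixed, does every subadditive CG regularizer, or every member of $\cR_1$, reach the uniform recovery threshold of basis pursuit for Gaussian matrices?
\item What is the leading constant in Theorem~\ref{thm:gauss} as $L\to\infty$?
\item What is the congestion of a discrete Radon transform composed with an integer wavelet basis?
\end{enumerate}

\appendix
In both lemmas, $A$ has independent $\mathcal N(0,1/m)$ entries. The first is a standard net argument. We need it for values of $m$ below the usual range of the restricted isometry property.

\begin{lemma}\label{lem:singular}
Let $1\le d\le m/2$ and $u=(d/m)\log(en/d)$. There are $0<\lambda<\Lambda$ with $\Lambda/\lambda\le C_1e^{3u}$ such that, with probability at least $1-2e^{-m}$, every $d$-sparse $\vec x$ satisfies $\lambda\norm{\vec x}_2\le\norm{A\vec x}_2\le\Lambda\norm{\vec x}_2$.
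\end{lemma}

\begin{proof}
There are at most $e^{um}$ supports of size $d$. The norm of each corresponding submatrix exceeds $2+t$ with probability at most $e^{-mt^2/2}$ \cite[Ch.~9]{FR}. So the upper bound holds with $\Lambda=2+\sqrt{2(u+1)}$, except with probability $e^{-m}$.

Set $\lambda=e^{-2u}/(12e^3\Lambda)$, so that $\Lambda/\lambda\le C_1e^{3u}$. On each support, take a $(\lambda/\Lambda)$-net of the unit sphere with at most $(3\Lambda/\lambda)^{m/2}$ points. If the upper bound holds and the lower bound fails, some net point has $\norm{A\vec x}_2\le2\lambda$. A fixed unit vector satisfies $\norm{A\vec x}_2\le r$ with probability at most $(\sqrt e\,r)^m$. The union bound is therefore
\[
e^{um}(3\Lambda/\lambda)^{m/2}(2\sqrt e\,\lambda)^m=e^{-m}.
\]
\end{proof}

The second lemma finds an approximate integer relation by the pigeonhole principle. It then introduces irrational entries, using the fact that $\vec a+\vec a'$ and $\sqrt2\,\vec a$ have the same law for independent Gaussian columns $\vec a,\vec a'$.

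\begin{lemma}\label{lem:short}
In the notation of Theorem~\ref{thm:gauss}, let $LK\le m\le c\mu$ with $c$ sufficiently small. With probability at least $1-e^{-cN^{1/4}}$, there is a vector $\vec x$ with $\norm{A\vec x}_2\le30\sqrt{K/L}$ that has between $K/4$ and $K$ entries $\pm\sqrt2$, at most $LK/25$ entries $\pm1$, and no other nonzero entries.
\end{lemma}

\begin{proof}
As in the proof of the theorem, $N$ is large and \eqref{eq:range} holds. We show that a fixed group of at most $KN^{5/8}$ columns supports such a vector with probability at least an absolute constant $c_0$. This suffices, since there are at least $N^{1/4}$ disjoint groups and they are independent.

If $L<200$, let $\vec x$ equal $\sqrt2$ on $K$ columns. By Markov's inequality, $\norm{A\vec x}_2^2\le4K\le900K/L$ with probability at least $1/2$.

Now let $L\ge200$. Put $q=\lceil LK/200\rceil$ and $B=\lceil\sqrt N\rceil$. Then $K\le q\le LK/100$ and $2qB\le KN^{5/8}$. Take $qB$ pairs of columns $\vec a_l,\vec a'_l$. Mark each pair independently of everything else with probability $p=K/(2q)\le1/2$, and define
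\[
\vec b_l=\begin{cases}\sqrt2\,\vec a_l&\text{if $l$ is marked},\\ \vec a_l+\vec a'_l&\text{otherwise}.\end{cases}
\]
Given the marks, the $\vec b_l$ are independent with law $\mathcal N(0,2I/m)$. They are therefore independent of the marks.

Take a maximal subset of $[B]^q$ with pairwise Hamming distances at least $q/2$. A Hamming ball of radius less than $q/2$ has at most $2^qB^{q/2}$ points, so this subset has at least $(B/4)^{q/2}$ words. Arrange the $\vec b_l$ in $q$ blocks of size $B$. Each word selects one vector from each block, and their sum has expected squared norm $2q$. With probability at least $1/2$, the mean squared norm over the words is at most $4q$. In that event, at least half of the sums lie in the ball of radius $\sqrt{8q}$.

By comparing volumes, this ball contains at most
\[
\big(1+2\sqrt{8qL/K}\big)^m\le(2L)^m\le(2N)^{200cq}
\]
points at mutual distances greater than $\sqrt{K/L}$. For small $c$, this is less than $\frac12(B/4)^{q/2}$. So two words have sums within $\sqrt{K/L}$ of each other. Their difference gives coefficients $z_l\in\{0,\pm1\}$, of which $D\in[q,2q]$ are nonzero, with
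\[
\Big\lVert\sum_lz_l\vec b_l\Big\rVert_2\le\sqrt{K/L}.
\]
We take the first such pair of words in a fixed order, so the $z_l$ depend only on the $\vec b_l$.

Expanding the $\vec b_l$ in the original columns writes this sum as $A\vec x$. Here $\vec x$ has at most $4q\le LK/25$ entries $\pm1$. It has $X$ entries $\pm\sqrt2$, where $X$ is the number of marked $l$ with $z_l\ne0$. Given the $\vec b_l$, the variable $X$ is binomial with parameters $D,p$ and mean $Dp\in[K/2,K]$.

If $K\ge64$, then $\Pr(X\le K)\ge1/2$, because a median of $X$ is at most $\lceil Dp\rceil$. Chebyshev's inequality gives $\Pr(X<K/4)\le16/K\le1/4$. If $K<64$, then
\[
\Pr(X=K)\ge(Dp/K)^K(1-p)^D\ge(2e^2)^{-64}.
\]
In both cases, $K/4\le X\le K$ with probability bounded below by an absolute constant.
\end{proof}

\end{document}
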